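# Scalarization or Exponential Cost: A Dichotomy for Multi-task Learning Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) methods aim for a balanced trade-off between tasks. On nonconvex losses, however, their guarantees usually stop at Pareto stationarity, which can be met by training one task and ignoring the rest. Direction-based bargaining sharpens the issue by asking for balance that survives monotonic transformations of the losses. We determine which stronger local guarantees any algorithm can offer. Take any closed condition on the task derivatives, up to a fixed order, that implies Pareto stationarity. We prove that there are only two possibilities. Either the condition follows from the local optimality conditions of one fixed weighted sum of the losses, and a dimension-free number of queries suffices, or every randomized algorithm needs $2^{\Omega(n)}$ queries in dimension $n$ at constant accuracy. Consequently, every tractable transformation-invariant condition has a dictator: a task whose local minima are all accepted, whatever happens to the other tasks. We also treat first-order conditions that read loss values, and show that a smooth loss-based weighting is tractable exactly when it is integrable.

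## 1. Introduction

Training one model on several tasks requires a compromise between their losses. The simplest choice is linear scalarization (LS), which minimizes a fixed weighted sum. Many methods seek a better compromise by adapting the weights to the task gradients or loss values (Sener & Koltun, 2018; Liu et al., 2021; Navon et al., 2022). Whether they deliver anything that a tuned LS does not is disputed (Kurin et al., 2022; Xin et al., 2022).

Murthy et al. (2025) give a principled reason to want more than LS. A task's preferences are unchanged by a monotonic transformation of its loss, so the solution should be unchanged too. They also point out that invariance alone is insufficient, because an invariant method may stop at a point that strongly favors one task. Their method, DiBS-MTL, adapts the Direction-based Bargaining Solution (DiBS) of Gupta et al. (2025). Its one-step version comes to rest where the normalized task gradients sum to zero. Their convergence statement for DiBS concerns a subsequence of the iterates and has no rate.

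*What is wanted, then, is a guarantee that is invariant, excludes task domination, and can be attained efficiently.* We study all local guarantees and all algorithms at once, through the following questions.

1. *Which conditions on the task derivatives can an algorithm guarantee when the losses are nonconvex?*

   **Contribution 1.** We give a complete classification (Theorem 1). A condition is tractable if and only if it accepts every stationary point of some fixed weighted sum. For conditions involving higher derivatives, "stationary" means second-order stationary. All other conditions need exponentially many queries, including those that always have a solution.

2. *Can a tractable guarantee be invariant and also exclude task domination?*

   **Contribution 2.** No local guarantee can. Even invariance to positive affine transformations forces a dictator (Theorem 2).

3. *Does the answer change when the guarantee may refer to loss values?*

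   **Contribution 3.** A first-order condition is exponentially hard exactly when its purely loss-based part is (Theorem 3). For smooth loss-based weights, the tractable cases are precisely the fixed nonlinear scalarizations (Theorem 4).

## 2. On related MTL guarantees and existing impossibility results

### 2.1 Related literature

**Positive guarantees.** Multiple-gradient descent reaches approximate Pareto stationarity at a dimension-free rate (Fliege et al., 2019). Hu et al. (2026) unify many such results through a sufficient alignment condition between the update and the gradient of a surrogate, often the sum of the losses. Those results analyze update rules. Theorem 1 gives a necessary and sufficient condition on the guarantee itself, and its lower bound allows arbitrary memory, randomness and computation.

**Scalarization.** Xin et al. (2022) recall that LS reaches every Pareto optimum of a convex problem, and ask what changes under nonconvexity. Hu et al. (2023) show that LS can miss parts of the Pareto front of a linear network. Our question is which properties of the output can be ensured efficiently on every instance.

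**Social choice.** Axiomatic work relates invariance under individual shifts of utility to utilitarianism (d'Aspremont & Gevers, 1977). It relates invariance under individual monotonic or affine transformations to dictatorship (Arrow, 1951; Sen, 1970). Those theorems assume a transitive social ranking. Equilibrium concepts such as DiBS and directional equilibria (Chung & Duggan, 2018) need no such ranking. We show that computational tractability forces analogous conclusions. Theorem 4 is likewise a computational counterpart of integrability theory for preferences (Debreu, 1972; Hurwicz & Richter, 1979).

**Lower bounds.** Exponential query bounds are known for Brouwer fixed points (Hirsch et al., 1989) and min-max optimization (Daskalakis et al., 2021; Bernasconi et al., 2026). Letcher (2021) proves a nonconvergence result for games in which each player controls separate parameters. Our Lemma 1 adapts the tube construction of Hirsch et al., using well-separated codewords as in Rubinstein (2016). Correcting derivatives by fast oscillations is an idea from convex integration (Gromov, 1986). The main new tool is Lemma 3, which turns one hidden path into a hard instance for an arbitrary solution concept.

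### 2.2 Preliminaries on local solution concepts

**Notation.** Fix $N\ge2$ tasks and an order $k\ge1$. The losses are $\ell=(\ell^1,\dots,\ell^N):\mathbb R^n\to\mathbb R^N$. We write $\Delta\subset\mathbb R^N$ for the probability simplex, $e_i$ for basis vectors, and $\lambda\cdot\ell=\sum_i\lambda_i\ell^i$.

The *jet* $J\ell(x)$ lists the derivatives of orders $1,\dots,k$ of all losses at $x$. Jets in dimension $n$ form a vector space $\mathcal J_n$, normed by the largest operator norm of an entry. Appending an unused parameter embeds $\mathcal J_n$ in $\mathcal J_{n+1}$, and $\mathcal J=\bigcup_n\mathcal J_n$ is a normed space. The gradients and Hessians in a jet $G$ are denoted by $g^i$ and $H^i$. On $\mathbb R^N\times\mathcal J$ we use the maximum of the two norms.

**Definition 1 (Local solution concept).** A *concept* is a closed set $\mathcal Z\subseteq\mathbb R^N\times\mathcal J$ whose elements $(y,G)$ are all Pareto stationary: $\sum_i\mu_ig^i=0$ for some *multiplier* $\mu\in\Delta$. A point $x$ is a *solution* if $(\ell(x),J\ell(x))\in\mathcal Z$. It is an *$\epsilon$-solution* if this pair is at distance less than $\epsilon$ from $\mathcal Z$. The concept is *value-free* if membership does not depend on $y$, and we then regard it as a subset of $\mathcal J$.

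Closedness is no restriction, because a set and its closure have the same $\epsilon$-solutions. The concept attached to LS with weights $\lambda\in\Delta$ is

$$\mathcal S_\lambda=\Big\{G\in\mathcal J:\ \sum_i\lambda_ig^i=0,\quad \sum_i\lambda_iH^i\succeq0\Big\},$$

where the Hessian condition is dropped when $k=1$.

## 3. Which guarantees can be attained in the nonconvex regime?

We first specify the problem class and the cost model.

**Assumption 1.** For some $L\ge1$, the instance belongs to the class $\mathcal F_n(L)$ of $C^\infty$ losses on $\mathbb R^n$ that satisfy, for all $i$ and $x$,

$$|\ell^i(0)|,\ \|\nabla\ell^i(0)\|\le L,\qquad \|D^l\ell^i(x)\|\le L\quad(2\le l\le k+1),\qquad \langle\nabla\ell^i(x),x\rangle\ge\frac{\|x\|^2}{L}-L .$$

The last condition holds, for example, for a Lipschitz loss with weight decay. It confines all Pareto stationary points to the ball of radius $L$.

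**Definition 2 (Easy and hard concepts).** A *query* at $x$ returns the values and all derivatives of the losses at $x$.

- A concept is *easy* if, for all $L$ and $\epsilon>0$, a deterministic algorithm finds an $\epsilon$-solution on $\mathcal F_n(L)$ with a number of queries independent of $n$.
- A concept is *hard* if there are $L,\epsilon,c>0$ such that the following holds for all large $n$. Every randomized algorithm with at most $2^{cn}$ queries finds an $\epsilon$-solution with probability less than $1/2$ on some instance in $\mathcal F_n(L)$.

Our main result shows that value-free concepts have no intermediate behavior. It is proved in Appendices A and B.

**Theorem 1.** *Let $\mathcal Z$ be a value-free concept of any order $k$.*

*(a) If $\mathcal S_\lambda\subseteq\mathcal Z$ for some $\lambda\in\Delta$, then $\mathcal Z$ is easy. For fixed $L$, descent on $\lambda\cdot\ell$ needs $O(\epsilon^{-2})$ gradient queries when $k=1$, and $O(\epsilon^{-3})$ gradient and Hessian queries when $k\ge2$.*

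*(b) Otherwise $\mathcal Z$ is hard. More precisely, there are $L,\epsilon>0$ and, for every large $n$, a distribution on $\mathcal F_n(L)$ on which every algorithm with at most $2^{n/7}$ queries finds an $\epsilon$-solution with probability at most $2^{-n/7}$.*

The idea behind (b) is as follows. For each multiplier $\mu$, the concept rejects some jet in $\mathcal S_\mu$. We would like an instance that displays a rejected jet at each of its Pareto stationary points. This is impossible if the concept always has a solution. We therefore arrange it everywhere except at the far end of an exponentially long path. Along the path, each weighted sum behaves like a sawtooth and can be stationary only inside certain short windows. Each window serves a small set of multipliers and displays a jet that is rejected for them.

**Remark 1 (Tightness).** If $\mathcal Z$ always has a solution, then querying a fine net of the ball of radius $L$ finds an $\epsilon$-solution. The complexity in case (b) is therefore $2^{\Theta(n)}$. This covers the zeros of $\sum_i\lambda_i\nabla\ell^i$ for any weights in $\Delta$ that depend continuously on the jet. Such a field points outward on the sphere of radius $2L$, so it has a zero by Brouwer's theorem.

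## 4. Can an invariant guarantee exclude task domination?

Call a concept *affine invariant* if its solutions are unchanged when each $\ell^i$ is replaced by $s_i\ell^i+t_i$ with $s_i>0$. Such a concept is value-free. Any concept that is invariant to monotonic transformations is affine invariant.

Call task $i$ a *dictator* if $\mathcal S_{e_i}\subseteq\mathcal Z$. Every local minimum of $\ell^i$ is then a solution, regardless of the other losses.

**Theorem 2.** *An affine invariant concept is easy if it has a dictator and hard otherwise. If it is easy and symmetric in the tasks, then every task is a dictator.*

Murthy et al. (2025) illustrate domination with the losses $\|x-e_2\|^2$ and $\|x+e_2\|^2$. The Pareto set is a segment, and its midpoint is the balanced solution. By Theorem 2, every tractable invariant local concept accepts an *endpoint* of this segment. Curvature and higher derivatives cannot prevent this.

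The following examples show how the criterion is applied. They are proved, together with Theorem 2, in Appendix C.

**Corollary 1.** *Let $k=1$. Each concept below has a solution on every instance.*

1. ***Normalized gradients.*** *Fix positive weights $\beta\in\Delta$. Require $\sum_i\beta_iu^i=0$, where $u^i=g^i/\|g^i\|$, and $u^i$ may be any vector of norm at most one when $g^i=0$. This concept is easy if $\max_i\beta_i\ge1/2$ and hard otherwise. Equal weights give the rest points of 1-step DiBS-MTL, which are hard exactly when $N\ge3$.*
2. ***Norm-based reweighting.*** *Let $N\ge3$ and let $\varphi:[0,\infty)\to(0,\infty)$ be continuous. The concept $\sum_i\varphi(\|g^i\|)g^i=0$ is hard unless $\varphi$ is constant. This includes per-task gradient clipping.*
3. ***No single blocking task.*** *Let $N\ge3$ and $0<\delta<1$. Call a jet a standoff if some $N-1$ of its gradients are nonzero and have pairwise cosines above $1-\delta$. The concept "Pareto stationary and not a standoff" is hard.*

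The third concept asks for very little balance. It excludes only those points at which one task blocks a direction on which all the others almost perfectly agree.

> **Takeaway from Sections 3 and 4:** Every tractable guarantee stated in terms of task derivatives is already delivered by a fixed weighted sum. If the guarantee is invariant, it is already delivered by training a single task.

## 5. Do loss values help?

Loss values can help, since stationarity of $\log\sum_ie^{\ell^i}$ is easy and is not implied by LS with any fixed weights. We isolate the part of a concept that can be expressed through loss-based weights.

**Definition 3 (Loss-based part).** For a concept $\mathcal Z$, let

$$\mathcal K=\{(y,\lambda)\in\mathbb R^N\times\Delta:\ \{y\}\times\mathcal S_\lambda\subseteq\mathcal Z\},\qquad \mathcal Z^\circ=\bigcup_{(y,\lambda)\in\mathcal K}\{y\}\times\mathcal S_\lambda .$$

The set $\mathcal K$ is closed (Lemma 2), so $\mathcal Z^\circ$ is a concept contained in $\mathcal Z$. When $k=1$, it judges a Pareto stationary point only by its loss values and its multipliers.

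**Theorem 3.** *Let $k=1$. A concept $\mathcal Z$ is hard if and only if $\mathcal Z^\circ$ is hard. In particular, $\mathcal Z$ is hard if there is a loss vector $y$ such that $(y,\lambda)\notin\mathcal K$ for every $\lambda$.*

When the loss values determine the weights smoothly, we again obtain a full dichotomy.

**Theorem 4.** *Let $k=1$, and suppose that $\mathcal K$ is the graph of a $C^\infty$ map $\lambda:\mathbb R^N\to\Delta$. Consider the integrability condition*

$$u_2^\top D\lambda(y)\,u_1=u_1^\top D\lambda(y)\,u_2\qquad\text{for all }y\text{ and all }u_1,u_2\perp\lambda(y).\tag{1}$$

*If (1) holds, then $\lambda$ is a positive multiple of $\nabla\Phi$ for some smooth $\Phi:\mathbb R^N\to\mathbb R$, and $\mathcal Z$ is easy, with $O(\epsilon^{-2})$ queries. If (1) fails, then $\mathcal Z$ is hard.*

The proofs are in Appendices D and E. As an example, take weights proportional to $\varphi(y_i-\bar y)$, where $\bar y$ is the mean loss and $\varphi>0$ is smooth. Condition (1) then says that the vectors $\mathbf 1$, $(\varphi(y_i-\bar y))_i$ and $(\varphi'(y_i-\bar y))_i$ are always linearly dependent. This holds for softmax weights. It fails for the logistic function when $N\ge3$, because $\varphi'=\varphi-\varphi^2$.

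> **Takeaway from Section 5:** For first-order guarantees, accepting additional points on the basis of gradient lengths or angles never removes the exponential barrier. A smooth loss-based weighting avoids the barrier only when it comes from a fixed scalar objective.

## 6. Conclusion

We classified all value-free local solution concepts for nonconvex MTL. The tractable ones are those implied by a fixed linear scalarization, and the tractable invariant ones have a dictator. We also reduced hardness of first-order concepts with loss values to hardness of their loss-based parts, and classified the smooth single-valued case.

These are worst-case results, with constants that depend on the concept. They do not compare methods on particular benchmarks, and they leave general loss-based concepts unclassified. They show that an efficient, invariant guarantee of balance must restrict the losses further or use nonlocal information. The distances to preferred states in the original DiBS are an example of such information, and they lie outside Definition 1.

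## Impact Statement

This work is theoretical. It identifies limits on the balance guarantees that can be claimed for training procedures serving several tasks or stakeholders.

---

## A. A vector field with hidden zeros

**Conventions.** Constants may depend on $N$, $k$, the concept, and parameters already fixed. They never depend on the dimension or on the random path below.

A family of smooth functions is *tame* if its values at the origin, and its derivatives of each fixed positive order everywhere, are bounded by constants. Suppose each loss is a tame function plus a quadratic form whose eigenvalues lie between two positive constants. Then the losses belong to $\mathcal F_n(L)$ for a constant $L$.

We write $\psi_{[t_0,t_1]}$ for a smooth nondecreasing step that equals $0$ up to $t_0$ and $1$ from $t_1$ on. For $x\in\mathbb R^m$, let $(\rho,\theta)$ be the polar coordinates of $(x_1,x_2)$. The field $\nabla\theta$ is well defined where $\rho>0$.

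**Lemma 1.** *Let $m$ be large, $d=\lfloor(m-3)/2\rfloor$ and $T=\lfloor2^{d/3}\rfloor$. There are random smooth functions $f,a:\mathbb R^m\to\mathbb R$ and a random set $\mathcal E\subset\mathbb R^m$ with the following properties.*

1. *The functions $f-\frac12\|x\|^2$ and $a$ are tame, and $a$ is supported in $\{\rho\ge0.4,\ \|x\|\le2.1\}$.*
2. *The field $V=\nabla f+a\nabla\theta$ satisfies $\|V\|\ge1/50$ outside $\mathcal E$.*
3. *An algorithm that sees the values and all derivatives of $f$ and $a$ at fewer than $T$ adaptively chosen points outputs a point of $\mathcal E$ with probability at most $2^{1-d/3}$.*

**Proof sketch.** We start from a quadratic bowl and push its only zero along a path that winds $T$ times around the axis $\rho=0$. Each turn reveals only the location of the next. The term $a\nabla\theta$ lets us prescribe the angular component of $V$ freely.

*Proof.* **The path.** Let $\mathcal C$ be a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^d$ that contains $0$. Comparing volumes gives $|\mathcal C|\ge2^d$. Put $c_0=0$, and draw distinct $c_1,\dots,c_T$ uniformly from $\mathcal C\setminus\{0\}$.

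Write $x=(\rho\cos\theta,\rho\sin\theta,h,A,B)$ with $h\in\mathbb R$, $A\in\mathbb R^d$ and $B\in\mathbb R^{m-3-d}\supseteq\mathbb R^d$. Put $\xi=(\rho,h,A,B)$. For $-1<t<2\pi T+1$, define a curve $\zeta(t)=(\rho(t),h(t),A(t),B(t))$ as follows. First,

$$h(t)=\psi_{[1/2,1]}(t),\qquad \rho(t)=h(t)+(1-h(t))\cos t\in[\tfrac12,1].$$

Both $A(t)$ and $B(t)$ start at $c_0$. For each $s<T$, the block $B(t)$ moves from $c_s$ to $c_{s+1}$ during $2\pi s+[1,2]$. The block $A(t)$ makes the same move during $2\pi(s+1)+[-2,-1]$. Each move follows the straight segment, parametrized by a smooth step, and the blocks are constant otherwise. Thus, for $t=2\pi s+\theta$ with $\theta\in[-\pi,\pi)$,

$$A(t)=c_s\ \text{ if }\theta\ge0,\qquad B(t)=c_s\ \text{ if }\theta<0.\tag{2}$$

Let $r=1/50$. The *tube* is the open set of points $x$ for which some $t\equiv\theta\pmod{2\pi}$ satisfies $\eta:=\|\xi-\zeta(t)\|<5r$. By (2), this $t$ is unique, and it is a smooth function on the tube. In the tube, $0.4\le\rho\le1.1$ and $\|x\|\le2.1$. Let $\mathcal E$ be the part of the tube where $t\ge2\pi T$.

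**The functions.** Fix smooth functions $\omega,\alpha$ on $[0,\infty)$ such that:

- $\omega$ is nondecreasing and constant near $0$, with $\omega'\ge4$ on $[r,2r]$ and $\omega=0$ on $[3r,\infty)$;
- $\alpha=-3$ on $[0,r]$, $\alpha=3$ on $[2r,3r]$, $\alpha\ge0$ on $[3r,4r]$, and $\alpha=0$ on $[4r,\infty)$.

Put $\sigma(t)=\psi_{[-1/2,-1/4]}(t)\,\big(1-\psi_{[1/4,1/2]}(t-2\pi T)\big)$. In the tube, define

$$f=\tfrac12\|x-e_1\|^2+\sigma(t)\omega(\eta),\qquad a=\sigma(t)\alpha(\eta)-\partial_\theta\big[\sigma(t)\omega(\eta)\big],$$

where $\partial_\theta$ is taken at fixed $\xi$. Outside the tube, let $f=\frac12\|x-e_1\|^2$ and $a=0$.

The added terms have compact support in the tube. They are built from smooth functions of $t$ and $\eta^2$ with bounded derivatives. All derivatives of $\zeta$, and of polar coordinates on $\rho\ge0.4$, are bounded by constants. This proves property 1.

**The lower bound on $V$.** Let $o(\theta)=(\cos\theta,0,0,0)$, so that $\|x-e_1\|^2=\|\xi-o(\theta)\|^2+\sin^2\theta$. Since $\zeta(t)=o(t)$ for $t\le\frac12$, the tube contains the open ball of radius $5r$ about $e_1$. Hence $\|V\|=\|x-e_1\|\ge5r$ outside the tube.

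Inside the tube, $\|V\|^2=\|V_\xi\|^2+V_\theta^2$, where

$$V_\xi=\xi-o(\theta)+\sigma\,\omega'(\eta)\,\frac{\xi-\zeta(t)}{\eta},\qquad V_\theta=\sin\theta+\frac{\sigma\,\alpha(\eta)}{\rho}.$$

*Case 1: $t\le\frac12$.* Here $\zeta=o$, so $\|V_\xi\|\ge\eta$, and we may assume $\eta\le r$. If $t\le-\frac14$, then $V_\theta\le-\sin\frac14$. Otherwise $\sigma=1$ and $V_\theta\le1-3/1.1<-1$.

*Case 2: $\frac12\le t\le2\pi T$.* Here $\sigma=1$ and $\|\xi-o(\theta)\|\le\sqrt7+5r<3$.

- If $\eta\le r$ or $2r\le\eta\le3r$, then $|V_\theta|\ge3/1.1-1>1$.
- If $r\le\eta\le2r$, then $\|V_\xi\|\ge4-3=1$.
- If $\eta\ge3r$ and $t\le1$, then $V_\theta\ge\sin\frac12$.
- If $\eta\ge3r$ and $t\ge1$, then the $h$-component of $V_\xi$ is $h\ge1-5r$.

This proves property 2.

**Queries.** Take $\theta\in[-\pi,\pi)$. The *address* of $x$ is the element of $\mathcal C$, if any, within $5r$ of $A$ when $\theta\ge0$, and within $5r$ of $B$ when $\theta<0$. By (2), a tube point with $t=2\pi s+\theta$ has address $c_s$. In particular, points of $\mathcal E$ have address $c_T$. To answer a query, it suffices to know whether its address is on the path and, if so, its index and its neighbors on the path.

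Fix the algorithm's random bits and count its output as a final query. Consider a modified run in which query $j\le T$ is answered correctly if its address is among $c_0,\dots,c_{j-1}$, and is treated as off the path otherwise. In this run, the $j$th address is a function of $c_0,\dots,c_{j-1}$. It therefore belongs to $\{c_j,\dots,c_T\}$ with probability at most $T/(2^d-T)$.

If none of these events occurs, the modified run equals the real run and the output is not in $\mathcal E$. A union bound gives probability at most $T^2/(2^d-T)\le2^{1-d/3}$. ∎

Below we use the cutoff $b(x)=\psi_{[0.1,0.2]}(\rho)\,\big(1-\psi_{[3,4]}(\|x\|)\big)$. It equals $1$ near the support of $a$, and vanishes near the axis and for $\|x\|\ge4$.

## B. Proof of Theorem 1

**Proof sketch.** Lemma 2 produces finitely many small instances, called models. Each one has only rejected stationary points for the multipliers in some open set. Lemma 3 combines them into one instance which, at every approximate Pareto stationary point away from the end of the path, looks like a model appropriate to the multiplier.

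Put $q_*(w)=1+\frac12\|w\|^2$. A *model* on $\mathbb R^p$ is a smooth map $q:\mathbb R^p\to\mathbb R^N$ with $q^i=q_*$ on $\{\|w\|\ge1\}$ for all $i$. Both lemmas allow dependence on a loss vector $y$, which is needed in Appendix D.

**Lemma 2.** *For any concept $\mathcal Z$, the set $\mathcal K$ of Definition 3 is closed. Let $X\subset\mathbb R^N\times\Delta$ be compact and disjoint from $\mathcal K$. Then there are $p\in\mathbb N$, $\delta>0$, finitely many relatively open sets $U_j\subseteq\mathbb R^N\times\Delta$ covering $X$, and models $q_j$ on $\mathbb R^p$ such that*

$$(y,\mu)\in U_j\ \text{ and }\ \|\nabla(\mu\cdot q_j)(w)\|\le3\delta\quad\Longrightarrow\quad\operatorname{dist}\big((y,Jq_j(w)),\mathcal Z\big)>3\delta.\tag{3}$$

*Proof.* Let $O_p$ be the set of pairs $(y,\lambda)$ for which some $G\in\mathcal S_\lambda\cap\mathcal J_p$ has $(y,G)\notin\mathcal Z$. Adding $(\lambda-\mu)\cdot G$ to the jet of every task turns $G$ into an element of $\mathcal S_\mu\cap\mathcal J_p$, which tends to $G$ as $\mu\to\lambda$. Since $\mathcal Z$ is closed, $O_p$ is open. The sets $O_p$ increase to the complement of $\mathcal K$. Hence $\mathcal K$ is closed, and $X\subseteq O_p$ for some $p$.

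Fix $(y,\lambda)\in X$ and a corresponding $G$. Let $P^i$ be the Taylor polynomial of task $i$ prescribed by $G$, with zero constant term, plus $t\|w\|^2$. Choose $t>0$ so small that $(y,JP(0))\notin\mathcal Z$.

The function $\lambda\cdot P$ has zero gradient and positive definite Hessian at $0$. So there is $\nu\in(0,\frac12]$ such that, on $0<\|w\|\le2\nu$, it is at most $1$ and has positive radial derivative. Define

$$q^i=(1-\psi)P^i+\psi q_*,\qquad \psi=\psi_{[\nu,2\nu]}(\|w\|).$$

This is a model. The radial derivative of $\lambda\cdot q$ is positive for all $w\ne0$, so $0$ is its only critical point.

We claim that (3) holds for $q$ on some neighborhood of $(y,\lambda)$, with some $\delta>0$. Otherwise there are counterexamples $w_l$ with $\delta_l\to0$ and $(y_l,\mu_l)\to(y,\lambda)$. Since $q^i=q_*$ outside the unit ball, these points are bounded. Every cluster point is critical for $\lambda\cdot q$, so $w_l\to0$. Closedness then gives $(y,Jq(0))\in\mathcal Z$, a contradiction. Now take a finite subcover of $X$ and the smallest of the corresponding values of $\delta$. ∎

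**Lemma 3 (Selection).** *Let $Y\subset\mathbb R^N$ be compact, and let finitely many relatively open sets $U_j$ cover $Y\times\Delta$. Let $q_j$ be models on $\mathbb R^p$, and let $\delta>0$. There are constants $M,\Lambda\ge1$ such that every triple $(f,a,\mathcal E)$ from Lemma 1 yields smooth losses*

$$F_y(w,v)\in\mathbb R^N,\qquad y\in\mathbb R^N,\quad w\in\mathbb R^p,\quad v=\Lambda(z,x)\in\mathbb R^N\times\mathbb R^m,$$

*with the following properties.*

1. *The function $F_y^i-\frac12\|w\|^2-\frac{M^2}{2\Lambda^2}\|v\|^2$ is tame jointly in $(w,v,y)$. Also, $\partial_yF=0$ for $y$ outside a fixed compact set.*
2. *A query to $F$ can be answered with one query to $(f,a)$.*
3. *Suppose $(y,\mu)\in Y\times\Delta$, $\|\nabla(\mu\cdot F_y)(w,v)\|\le1/\Lambda$ and $x\notin\mathcal E$. Then some $j$ satisfies $(y,\mu)\in U_j$ and $\|JF_y(w,v)-Jq_j(w)\|\le\delta$.*

*Proof.* Extend the sets $U_j$ to open subsets of $\mathbb R^{2N}$. Choose smooth functions $\kappa_j\ge0$, compactly supported in these sets, whose sum is $1$ near $Y\times\Delta$. By compactness there is $\nu>0$ such that, whenever $(y,\mu)\in Y\times\Delta$ and $\|z-\mu\|\le\nu$,

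$$\sum_j\kappa_j(y,z)=1,\qquad\text{and}\qquad\kappa_j(y,z)>0\ \Longrightarrow\ (y,\mu)\in U_j.\tag{4}$$

Choose disjoint closed arcs $I_j$ of positive length in $\mathbb R/2\pi\mathbb Z$. Choose smooth $2\pi$-periodic functions $\phi_j$ and $\chi_j$ such that:

- $\phi_j'=1$ outside $I_j$, so $\phi_j$ is a smoothed sawtooth;
- $\chi_j=1$ near $I_j$, and the supports of the $\chi_j$ are disjoint.

Define

$$\begin{aligned}F^i_y={}&q_*(w)+b(x)\sum_j\chi_j(M\theta)\big(q^i_j(w)-q_*(w)\big)\\&+M^2\Big[\tfrac12\|z-e_i\|^2+f(x)+\frac{a(x)}M\sum_j\kappa_j(y,z)\,\phi_j(M\theta)\Big].\end{aligned}\tag{5}$$

We choose the integer $M$ first and $\Lambda$ afterwards. Properties 1 and 2 follow from Lemma 1 and the compact supports of $b$, $\kappa_j$ and $q_j^i-q_*$.

Assume the hypotheses of property 3. The gradient of $\mu\cdot F_y$ with respect to $(z,x)$ then has norm at most $1$. Differentiating (5) gives

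$$M^{-2}\nabla_z(\mu\cdot F_y)=z-\mu+O(1/M),$$

$$M^{-2}\nabla_x(\mu\cdot F_y)=\nabla f+a\nabla\theta\sum_j\kappa_j(y,z)\,\phi_j'(M\theta)+O(1/M).$$

The implied constants are uniform in all variables and independent of $M$ and $\Lambda$. In particular, the first line of (5) has $x$-gradient $O(M)$, so it contributes only to the error term.

For large $M$, the first equation gives $\|z-\mu\|\le\nu$, so (4) applies. The second equation becomes

$$V(x)+a\nabla\theta\sum_j\kappa_j(y,z)\big(\phi_j'(M\theta)-1\big)=O(1/M).$$

Fix $M$ so large that the right side has norm below $1/50$. Since $x\notin\mathcal E$, the second term on the left cannot vanish. Hence $a(x)\ne0$, and some $j$ has both $\kappa_j(y,z)>0$ and $M\theta\in I_j$. By (4), $(y,\mu)\in U_j$.

Near this point, $b=1$, $\chi_j(M\theta)=1$, and all other $\chi_{j'}(M\theta)$ vanish. The first line of (5) is therefore exactly $q^i_j(w)$.

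The second line does not depend on $w$. Both $z$ and $x$ are bounded here, so its derivatives of orders $1,\dots,k$ in $(z,x)$ are bounded by a constant $C$ independent of $\Lambda$. Its derivatives in $v$ are at most $C/\Lambda$. Taking $\Lambda=\max\{1,C/\delta\}$ proves property 3. ∎

*Proof of Theorem 1.* **Part (a).** Put $\ell_\lambda=\lambda\cdot\ell$ and $\epsilon'=\epsilon/2$. The minimum of $\ell_\lambda$ lies in the ball of radius $L$, so $\ell_\lambda(0)-\min\ell_\lambda\le2L^3$. Start at $0$ and use the following standard steps.

- If $\|\nabla\ell_\lambda\|>\epsilon'$, take a gradient step with step size $1/L$. This decreases $\ell_\lambda$ by at least $\epsilon'^2/(2L)$.
- Otherwise, if $k\ge2$ and $\nabla^2\ell_\lambda$ has an eigenvalue below $-\epsilon'$, move a distance $\epsilon'/L$ along a corresponding eigenvector. Choose the sign that makes the linear term nonpositive. This decreases $\ell_\lambda$ by at least $\epsilon'^3/(3L^2)$.

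The procedure stops within the stated number of queries. At the last point, subtract $\nabla\ell_\lambda$ from every task gradient and, if $k\ge2$, add $\epsilon'I$ to every task Hessian. This changes the jet by at most $\epsilon'$ and puts it in $\mathcal S_\lambda\subseteq\mathcal Z$.

**Part (b).** Here $\mathcal K$ is empty. Apply Lemma 2 to $X=\{0\}\times\Delta$, and then Lemma 3 with $Y=\{0\}$ and $m=n-p-N$. The random instance $\ell=F_0$ lies in $\mathcal F_n(L)$ for a constant $L$. Put $\epsilon=\min\{\delta,1/\Lambda\}$.

Let $(w,v)$ be an $\epsilon$-solution. Choose $G\in\mathcal Z$ within $\epsilon$ of its jet, and let $\mu$ be a multiplier of $G$. Then $\|\nabla(\mu\cdot\ell)(w,v)\|\le1/\Lambda$.

Suppose $x\notin\mathcal E$. Lemma 3 gives $j$ with $(0,\mu)\in U_j$ and $\|Jq_j(w)-G\|\le2\delta$. Thus $\|\nabla(\mu\cdot q_j)(w)\|\le2\delta$ and $\operatorname{dist}(Jq_j(w),\mathcal Z)\le2\delta$. This contradicts (3).

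Every $\epsilon$-solution therefore reveals a point of $\mathcal E$. Since $d=n/2-O(1)$, Lemma 1 gives the claimed bounds. ∎

## C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* A concept with a dictator is easy by Theorem 1(a). Conversely, suppose the concept is not hard. By Theorem 1(b), $\mathcal S_\lambda\subseteq\mathcal Z$ for some $\lambda$.

Let $\mu\in\Delta$ have the same support as $\lambda$. Multiplying task $i$ by $\mu_i/\lambda_i$, for each $i$ in this support, maps $\mathcal S_\mu$ into $\mathcal S_\lambda$. Invariance gives $\mathcal S_\mu\subseteq\mathcal Z$. The set of weights with this property is closed by Lemma 2, so it contains $e_i$ whenever $\lambda_i>0$. The statement about symmetric concepts follows by permuting the tasks. ∎

*Proof of Corollary 1.* **Item 1.** The condition is equivalent to

$$\Big\|\sum_{i:\,g^i\ne0}\beta_i\frac{g^i}{\|g^i\|}\Big\|\le\sum_{i:\,g^i=0}\beta_i .$$

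It is closed and affine invariant, and it implies Pareto stationarity. Task $i$ is a dictator exactly when the inequality holds for all jets with $g^i=0$. The worst case has all other gradients equal and nonzero, which gives $1-\beta_i\le\beta_i$. Theorem 2 now gives the classification.

For existence, the set-valued field $\sum_i\beta_iu^i(x)$ is upper semicontinuous with nonempty compact convex values. It points outward on the sphere of radius $2L$. By Kakutani's theorem it contains $0$ at some point.

**Item 2.** Existence follows from Remark 1. Suppose $\mathcal S_\lambda\subseteq\mathcal Z$. If the gradients of $G\in\mathcal S_\lambda$ span a space of dimension $N-1$, their linear dependence is unique up to scale. Hence $(\varphi(\|g^i\|))_i$ is proportional to $\lambda$. Such jets are dense in $\mathcal S_\lambda$, so this holds throughout $\mathcal S_\lambda$.

Taking $G=0$ shows that $\lambda$ is uniform. Since $N\ge3$, the gradients $g^1$ and $g^2$ can then be chosen freely in $\mathcal S_\lambda$. Thus $\varphi$ is constant. For every other $\varphi$, Theorem 1(b) applies.

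**Item 3.** The concept is closed and affine invariant. A jet with $g^i=0$ and all other gradients equal and nonzero is a standoff, so there is no dictator. Theorem 2 gives hardness.

At a standoff, the $N-1$ aligned unit gradients sum to a vector of norm greater than $1$, which the remaining task cannot cancel. The solutions in item 1 with equal weights are therefore not standoffs. This proves existence. ∎

## D. Proof of Theorem 3

**Proof sketch.** We attach a small copy of the construction in Lemma 3 to an arbitrary instance. The copy barely changes the loss values and multipliers. It displays rejected gradients unless these are close to $\mathcal K$.

*Proof.* Since $\mathcal Z^\circ\subseteq\mathcal Z$, hardness of $\mathcal Z$ implies hardness of $\mathcal Z^\circ$. Conversely, suppose $\mathcal Z^\circ$ is hard with constants $L,\epsilon,c$. Let $\ell_0\in\mathcal F_{n_0}(L)$, where $n_0=\lfloor n/2\rfloor$. Assumption 1 has three consequences:

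- if $\|\nabla(\mu\cdot\ell_0)(u)\|\le1$ for some $\mu\in\Delta$, then $\|u\|\le2L$;
- on the ball $\|u\|\le2L$, the gradients have norm at most $3L^2$, and $\ell_0(u)$ lies in a compact set $Y$ that depends only on $L$ and $N$;
- $\ell_0^i(u)\ge\|u\|^2/(4L)-O(1)$ for all $u$.

**Construction.** Let $U_0$ be the open $\epsilon_0$-neighborhood of $\mathcal K$, where $\epsilon_0=\epsilon/(6NL^2)$, and put $q_0=q_*\mathbf 1$. Lemma 2, applied to $(Y\times\Delta)\setminus U_0$, provides $p$, $\delta$ and pairs $(U_j,q_j)$ for $j\ge1$. Apply Lemma 3 to all the pairs, including $j=0$, with $m=n-n_0-p-N$. For a small constant $\tau>0$, define

$$\ell(w',v',u')=y+\tau F_y(w,v),\qquad\text{where }(w,v)=(w',v')/\tau,\quad u=\tau u',\quad y=\ell_0(u).$$

By the third consequence above, $\partial_yF$ vanishes unless $\|u\|=O(1)$. So $\ell^i$ is the sum of $\ell_0^i(\tau u')$, a positive definite quadratic form in $(w',v')$, and a tame function. Hence $\ell\in\mathcal F_n(L')$ for a constant $L'$ that depends on $\tau$. Moreover,

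$$\nabla_{(w',v')}\ell^i=\nabla F^i_y(w,v),\qquad\nabla_{u'}\ell^i=\tau\big(\nabla\ell_0^i(u)+O(\tau)\big).\tag{6}$$

Here and below, the implied constants do not depend on $\tau$ or $\ell_0$.

**Solutions.** Take a $\tau^2$-solution of $\mathcal Z$ with $x\notin\mathcal E$. Let $(y',G)\in\mathcal Z$ be within $\tau^2$ of its values and jet, and let $\mu$ be a multiplier of $G$. By (6),

$$\|\nabla(\mu\cdot\ell_0)(u)\|=O(\tau),\qquad\|\nabla(\mu\cdot F_y)(w,v)\|\le\tau^2.$$

For small $\tau$, the first bound gives $\|u\|\le2L$ and $y\in Y$. The second bound and property 1 of Lemma 3 give $(w,v)=O(1)$, and hence $F_y(w,v)=O(1)$. It follows that $(y,JF_y(w,v))$ is within $O(\tau)$ of $(y',G)$. Choose $\tau$ so that this distance is at most $\delta$ and $\tau^2\le1/\Lambda$.

Lemma 3 now gives $j$ with $(y,\mu)\in U_j$ such that $(y,Jq_j(w))$ is within $2\delta$ of $(y',G)$. For $j\ge1$ this contradicts (3). So $j=0$, and some $(\hat y,\lambda)\in\mathcal K$ is within $\epsilon_0$ of $(y,\mu)$. For small $\tau$,

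$$\|\nabla(\lambda\cdot\ell_0)(u)\|\le3L^2N\epsilon_0+O(\tau)<\epsilon.$$

Subtracting this vector from every task gradient yields a jet in $\mathcal S_\lambda$. Thus $u$ is an $\epsilon$-solution of $\mathcal Z^\circ$ for $\ell_0$.

**Simulation.** Let $c'=\min\{c/3,1/13\}$ and let $n$ be large. Suppose an algorithm with $Q\le2^{c'n}$ queries finds a $\tau^2$-solution of $\mathcal Z$ with probability at least $1/2$ on every instance in $\mathcal F_n(L')$.

Given $\ell_0$, sample $(f,a,\mathcal E)$ and run this algorithm on $\ell$. Each query costs one query to $\ell_0$. By Lemma 1, the output has $x\in\mathcal E$ with probability $o(1)$. We therefore solve $\mathcal Z^\circ$ with probability at least $0.4$. One more query checks whether we have succeeded. Two independent runs succeed with probability at least $0.64$ and use $2Q+2\le2^{cn_0}$ queries. This contradicts the hardness of $\mathcal Z^\circ$.

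**The final assertion.** Suppose $\mathcal K$ contains no pair with first entry $y$. Since $\mathcal K$ is closed and $\Delta$ is compact, the same holds for all loss vectors near $y$. For small $\epsilon$, the instance $y+\frac12\|x\|^2\mathbf 1$ then has no $\epsilon$-solution of $\mathcal Z^\circ$. So $\mathcal Z^\circ$ is hard, and therefore $\mathcal Z$ is hard. ∎

## E. Proof of Theorem 4

**Proof sketch.** Integrable weights provide a potential for descent. Otherwise, small loops in loss space have nonzero circulation, and we use them to reproduce the field $V$ of Lemma 1.

*Proof.* Write $g(x)=\sum_i\lambda_i(\ell(x))\nabla\ell^i(x)$. The solutions of $\mathcal Z^\circ$ are the zeros of $g$.

**Case 1: condition (1) holds.** Write $y=\xi+t\mathbf 1$ with $\xi\perp\mathbf 1$. Then $\lambda(y)^\top dy=dt+\lambda(y)^\top d\xi$. Condition (1) is the Frobenius condition for this form, so its kernel is tangent to a smooth foliation.

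A path $\xi(s)$ lifts to a leaf by solving $\dot t=-\lambda(\xi+t\mathbf 1)^\top\dot\xi$. Since $\lambda$ is bounded, the lift exists along the whole path. By integrability, its endpoint is unchanged under homotopies of the path with fixed ends. As $\mathbf 1^\perp$ is simply connected, lifting any path from $\xi$ to $0$ defines a smooth function $\Phi(y)$, the final value of $t$.

This function is constant on leaves. Also $\partial_t\Phi>0$, because it is the derivative of a scalar flow with respect to its initial value. Hence $\nabla\Phi=(\partial_t\Phi)\lambda$.

Run $x\leftarrow x-\eta g(x)$ from $0$, with a small constant $\eta>0$. If $\|x\|\le2L$, Assumption 1 gives

$$\|x-\eta g(x)\|^2\le(1-2\eta/L)\,4L^2+2\eta L+9\eta^2L^4\le4L^2.$$

So the iterates stay in this ball. There, $\Phi\circ\ell$ and its Hessian are bounded, and $\partial_t\Phi\ge\kappa_0>0$, with constants independent of $n$. For small $\eta$, each step decreases $\Phi\circ\ell$ by at least $\eta\kappa_0\|g\|^2/2$.

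Within $O(\epsilon^{-2})$ steps we reach a point with $\|g\|<\epsilon$. Subtracting $g$ from every task gradient shows that this point is an $\epsilon$-solution of $\mathcal Z^\circ\subseteq\mathcal Z$.

**Case 2: condition (1) fails at some $y_0$.** Put $W=D\lambda(y_0)$. Choose $u_1,u_2\perp\lambda(y_0)$ with $u_2^\top Wu_1-u_1^\top Wu_2=2$. Take $(f,a,\mathcal E)$ from Lemma 1 with $m=n$. For an integer $M$ and a number $\tau>0$, define

$$P=a\cos(M\theta),\qquad Q=\frac{b\sin(M\theta)}{M},\qquad v=\tau(Pu_1+Qu_2),$$

$$\ell=y_0+v+\big(\tau^2f-\tfrac12v^\top Wv\big)\mathbf 1 .$$

For fixed $M$ and $\tau$, these losses lie in $\mathcal F_n(L)$ for a constant $L$. Each query costs one query to $(f,a)$.

On $\|x\|\le4$ we have $\lambda(\ell)=\lambda(y_0)+Wv+O_M(\tau^2)$. Outside this ball, $v=0$. Using $\lambda^\top\mathbf 1=1$ and $\lambda(y_0)^\top dv=0$, we obtain everywhere

$$\begin{aligned}\lambda(\ell)^\top d\ell&=\tau^2df+\tfrac12\big(dv^\top Wv-v^\top W\,dv\big)+O_M(\tau^3)\\&=\tau^2\,(df+P\,dQ-Q\,dP)+O_M(\tau^3).\end{aligned}$$

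Since $b=1$ near the support of $a$,

$$P\,dQ-Q\,dP=a\,d\theta-\frac{\sin(M\theta)\cos(M\theta)}{M}\,da .$$

Therefore $\tau^{-2}g=V+O(1/M)+O_M(\tau)$. Choose $M$ large and then $\tau$ small, so that $\|g\|\ge\tau^2/100$ outside $\mathcal E$.

For $\epsilon\le1$, every $\epsilon$-solution of $\mathcal Z^\circ$ lies in the ball of radius $2L$. The values and gradients are bounded there, and $\lambda$ is Lipschitz on bounded sets, so $\|g\|=O(\epsilon)$ at such a point. For a sufficiently small constant $\epsilon$, all $\epsilon$-solutions therefore lie in $\mathcal E$. Lemma 1 shows that $\mathcal Z^\circ$ is hard, and Theorem 3 shows that $\mathcal Z$ is hard. ∎
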